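# Learning Reward Machines from Preferences over Returns: A Dichotomy in the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-based reinforcement learning compares trajectories by their *return*, the discounted sum of their rewards. We determine, for every real discount factor $\gamma\in(0,1]$, whether reward machines with small integer rewards can be learned in polynomial time from such comparisons and equivalence queries. The machine itself can be learned if and only if $\gamma=1$. In that case our algorithm, RULER, finds the minimal machine without ever being told a numerical value, and for $\gamma<1$ we prove an unconditional $2^{\Omega(\sqrt n)}$ lower bound. The preference relation up to a given horizon can be learned if and only if $1/\gamma$ is $1$, a Pisot number or a Salem number. Here the negative direction assumes pseudorandom functions in $\mathrm{NC}^1$, and it holds for arbitrary hypotheses and for PAC learning. For example, preferences are learnable for $\gamma=1$ and $\gamma=1/2$, but not for $\gamma=0.9$, even with two letters and rewards between $-10$ and $10$.

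## 1 Introduction

Reward machines [21] describe tasks whose rewards depend on history, and comparisons of trajectories are a standard source of information about rewards [9]. Hsiung, Biswas and Chaudhuri [13] connected the two. Their algorithm REMAP learns a Moore machine from polynomially many preference and equivalence queries.

REMAP's teacher ranks a sequence by the *last output* of the machine. In reinforcement learning, a sequence is ranked by its *return*. This changes the problem: returns take infinitely many values, and a comparison of two sums need not tell us whether two summands are equal. The successor algorithm QUINTIC [14] handles returns through backtracking search with a MaxSMT solver. To our knowledge, neither a polynomial algorithm nor a superpolynomial lower bound was known for any discount factor.

The authors of [13] distinguish two goals: recovering the target exactly, and recovering the order that it induces. We classify both for every discount factor. In the table, $n$ is the number of states, and "polynomial" includes the magnitude of the rewards.

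| Goal | $\gamma=1$ | $1/\gamma$ Pisot or Salem | every other $\gamma$ |
|---|---|---|---|
| Exact | polynomial | $2^{\Omega(\sqrt n)}$ | $2^{\Omega(\sqrt n)}$ |
| Order, up to a horizon | polynomial | polynomial | not polynomial, under Assumption 1 |

Our results are (a) RULER, a polynomial-time exact learner for undiscounted returns that needs only unlabeled counterexamples (Theorem 1); (b) an unconditional lower bound for exact learning under any discounting (Theorem 2); and (c) the dichotomy for learning the order (Theorem 3).

The main idea in (c) is that a discounted sum can serve as memory. Unless $1/\gamma$ is Pisot or Salem, a machine can pay in advance, to high precision, for rewards that fall due much later, and then forget what it paid for.

## 2 Background

***Reward Machines*** A reward machine is a Mealy machine $\langle Q,q_0,\Sigma,\delta,\rho\rangle$ with $\delta:Q\times\Sigma\to Q$ and $\rho:Q\times\Sigma\to\mathbb Q$. On a word $w=w_0w_1\cdots$ it reads $w_t$ at *time* $t$ and pays $r_t=\rho(\delta(q_0,w_0\cdots w_{t-1}),w_t)$. The *return* of $w$ is
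$$f(w)=\sum_{t<|w|}\gamma^t r_t .$$
A *target* has at most $n$ states and integer rewards of absolute value at most $R\ge1$. The discount factor is fixed, and $\beta=1/\gamma$.

***Algebraic Numbers*** A real algebraic integer greater than $1$ is *Pisot* if its other conjugates have modulus less than $1$. It is *Salem* if they have modulus at most $1$, with equality for at least one. The *height* of a polynomial is the largest absolute value of a coefficient.

**Definition 1 (Tame Discount Factor).** $\gamma$ is *tame* if $\beta$ is $1$, a Pisot number or a Salem number.

The tame rationals are exactly $1,\frac12,\frac13,\dots$.

***Pseudorandom Functions*** Only the lower bounds for order learning use the following.

**Assumption 1.** There is a keyed family of functions $F:\{0,1\}^\lambda\to\{0,1\}$, each computed by a branching program of size polynomial in $\lambda$, which polynomial-size oracle circuits distinguish from a random function with only negligible advantage.

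By Barrington's theorem [5], any pseudorandom function in $\mathrm{NC}^1$ suffices. These exist under the decisional Diffie–Hellman assumption against circuits [16].

## 3 Problem Statement

A *preference query* on words $u,v$ returns the sign of $f(u)-f(v)$. Counterexamples to equivalence queries are chosen adversarially. Under *weak feedback* they carry no label. Under *strong feedback* each word comes with its entire reward sequence.

**Definition 2 (Exact Learning).** Hypotheses are reward machines. The teacher accepts a hypothesis whose return function $\hat f$ equals $f$, and otherwise gives a word $c$ with $\hat f(c)\ne f(c)$. The learner is *polynomial* if its elapsed time is always polynomial in $n$, $|\Sigma|$, $R$ and the length $m$ of the longest counterexample so far.

**Definition 3 (Order Learning).** A horizon $H$ is given. Hypotheses are Boolean circuits that map pairs of words of length at most $H$ to signs. The teacher accepts a hypothesis that always gives the sign of $f(u)-f(v)$, and otherwise gives a pair on which it errs. The learner is *polynomial* if its time is polynomial in $n$, $|\Sigma|$, $R$ and $H$.

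In the *PAC* version of Definition 3, independent pairs from an unknown distribution replace the equivalence queries. The learner must reach error at most $\epsilon$ with probability at least $1-\alpha$, and its time may also depend polynomially on $1/\epsilon$ and $1/\alpha$.

Our algorithms use weak feedback and need not know $n$ or $R$. Our lower bounds allow strong feedback, knowledge of $n$ and $R$, and randomized learners that succeed with probability $2/3$.

## 4 The RULER Algorithm

In Sections 4 and 5, $\gamma=1$. For now, assume that $n$ and $R$ are known, and put $N=n^2R$.

RULER explores the target to depth $n$ using ties between returns. Every access word that reaches this depth contains a cycle of nonzero weight. Repeating that cycle shifts all later returns by a fixed amount, which lets us measure differences by comparisons.

### 4.1 Rulers

**Definition 4.** A ***ruler*** for a word $u$ is a factorization $u=xyz$ with $y\neq\varepsilon$, together with an integer $d$, $0<|d|\le nR$. It is ***sound*** if $\delta(q_0,x)=\delta(q_0,xy)$ and $f(xy)-f(x)=d$.

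For $j\ge0$, $\mathrm{Test}(v,v',j)$ asks whether $uv$ and $xy^{1+j}zv'$ are tied. For $j<0$ it means $\mathrm{Test}(v',v,-j)$. If the ruler is sound, then
$$\mathrm{Test}(v,v',j)\iff f(uv)=f(uv')+jd. \tag{1}$$
The *null ruler* has $u=\varepsilon$ and $d=0$, and permits only $j=0$. It satisfies (1), so we also call it sound.

### 4.2 Tables

A *table* has a base word $u$, a ruler for $u$, a prefix-closed set $S$ of *members*, a set $E$ of suffixes, and a guess $\Lambda(s)$ of $f(us)$ for each $s\in S$. Initially $S=E=\{\varepsilon\}$. Every new member $s$ starts with $\Lambda(s)=-R|us|$.

A word $v$ *matches* $t$ *with shift* $j$ if $|j|\le R(|v|+|t|)$ and $\mathrm{Test}(ve,te,j)$ holds for all $e\in E$. To *close* a table, repeatedly add any word $sa$, with $s\in S$ and $a\in\Sigma$, that matches no member. In a closed table, the *successor* of $(s,a)$ is $(sa,0)$ if $sa\in S$. Otherwise it is a pair $(t,j)$ such that $sa$ matches $t\in S$ with shift $j$.

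The *top table* uses the null ruler. Its members of length $n$ are *leaves*, and they are not extended when it is closed. Instead, each leaf $u$ owns a table with base $u$, and tries the rulers for $u$ in a fixed order.

### 4.3 Making a Hypothesis

The states are the members of all tables. Each leaf is identified with the member $\varepsilon$ of its own table and takes that member's guess. The initial state is $\varepsilon$ in the top table, whose guess is $0$.

If $(s,a)$ has successor $(t,j)$, the hypothesis moves from $s$ to $t$ on $a$ and pays $\Lambda(t)-\Lambda(s)+jd$, where $d$ comes from the table of $s$. These rewards telescope. If the run of $c$ ends at $s$, and its shifts sum to $\bar\jmath$, then
$$\hat f(c)=\Lambda(s)+\bar\jmath\, d. \tag{2}$$

### 4.4 RULER

**Algorithm 1.** Repeat the following steps.

1. Close the top table and all leaf tables. As soon as a leaf table has more than $N$ members, or has been modified more than $5N^2R$ times in step 3, restart it with its next ruler.
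2. Submit the hypothesis. If it is accepted, minimize it as a Mealy machine and return it.
3. Otherwise, let $w$ be the counterexample, and start at $s=\varepsilon$ in the top table. While $w=aw'$ is nonempty, let $(t,j)$ be the successor of $(s,a)$ and evaluate $\mathrm{Test}(saw',tw',j)$ in the current table.
   - If the test fails, add $w'$ to that table's $E$ and go to step 1.
   - If it passes, set $s\leftarrow t$ and $w\leftarrow w'$. If $t$ is a leaf, continue from $\varepsilon$ in its table.

   If $w$ is exhausted, increase $\Lambda(s)$ by one.

## 5 Theoretical Guarantees of RULER

The algorithm never certifies a ruler. We show instead that every leaf has a sound one, and that a sound ruler is never discarded.

**Lemma 1.** *The top table has at most $3N$ members. A leaf table with a sound ruler has at most $N$ members. Every leaf has a sound ruler.*

*Proof.* Under a sound ruler, (1) says that $v$ matches $t$ exactly when $f(uve)-f(ute)$ is one and the same multiple of $d$ for all $e\in E$. The bound on $|j|$ follows by taking $e=\varepsilon$. Hence matching is an equivalence relation with unique shifts, and enlarging $E$ only refines it. So distinct members never match.

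In the top table, two words with the same target state and the same return match. Members have length at most $n$, so there are at most $n(2nR+1)\le3N$ of them. In a leaf table, $s$ and $t$ match if $us$ and $ut$ reach the same state with returns congruent modulo $d$. This leaves at most $n|d|\le N$ members.

All $n+1$ prefixes of a leaf are members of the top table, and two of them, $x$ and $xy$, reach the same state. They do not match, so $d=f(xy)-f(x)$ is nonzero. Also $|d|\le nR$. ∎

**Lemma 2.** *Suppose step 3 modifies a table with base $u$ and a sound ruler. Then either the table gains a member when it is next closed, or a guess with $\Lambda(s)<f(us)$ is increased.*

*Proof.* Suppose a test fails. Then $sa\notin S$, since otherwise the test compares a word with itself. Previously $sa$ matched exactly one member, with exactly one shift. The new suffix destroys that match, so closing adds a member.

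Suppose all tests pass. Each was made in this table or in the top table, so (1) applies to each. Chaining them gives $f(c)=f(us)+\bar\jmath d$. Since $\hat f(c)\ne f(c)$, (2) gives $\Lambda(s)\ne f(us)$. The guess started at or below the integer $f(us)$, and it rises by one only when it is wrong. Hence $\Lambda(s)<f(us)$. In particular, the initial state's correct guess $0$ never changes, as (2) requires. ∎

**Theorem 1 (Exact Learning without Discounting).** *For $\gamma=1$, there is a deterministic polynomial exact learner that uses weak feedback and outputs the minimal reward machine. If $n$ and $R$ are known, it makes $O(n^9R^5)$ equivalence queries.*

*Proof.* Consider a leaf table with a sound ruler. By Lemmas 1 and 2, it receives fewer than $N$ suffixes. Each of its guesses rises at most $2R|us|\le4NR$ times. It is therefore modified at most $5N^2R$ times and is never restarted. So no leaf runs out of rulers.

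There are at most $3N$ leaves. Each has at most $2n^3R$ rulers, and each ruler absorbs at most $5N^2R+1$ counterexamples. The top table absorbs at most $3N(1+2nR)$. Thus a hypothesis is accepted within $O(n^9R^5)$ queries. Each round takes polynomial time, because tables and shifts are polynomially bounded and suffixes have length at most $m$.

Returns determine rewards, so the accepted hypothesis is equivalent to the target as a Mealy machine. Minimizing it gives the minimal machine.

If the bounds are unknown, run the algorithm with $n=R=2^i$ for $i=0,1,\dots$. Abandon a run if the top table exceeds $3N$ members, a leaf runs out of rulers, or the query bound is exceeded. Each run takes time polynomial in $2^i$, $|\Sigma|$ and $m$, and a run succeeds once $2^i$ bounds both true parameters. ∎

## 6 Learning Discounted Reward Machines from Preferences

We now turn to arbitrary $\gamma$. Full proofs of the statements in this section are in the Appendix.

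**Theorem 2 (Exact Learning with Discounting).** *Fix $\gamma<1$. Every exact learner needs time $2^{\Omega(\sqrt n)}$, even with strong feedback, $|\Sigma|=2$ and $R=3$. During that time it sees only counterexamples of length at most $n$.*

*Proof (Sketch).* Widely spaced rewards make the order lexicographic. A final, much smaller payment then affects no preference, so it can be learned only through equivalence queries. Angluin's approximate fingerprint argument [2] extends to additive hypotheses and gives the bound. ∎

Theorem 2 hides information that preferences do not depend on. The next theorem decides whether the preferences themselves can be learned.

**Theorem 3 (Dichotomy for Order Learning).** *Fix a real $\gamma\in(0,1]$.*

*(a) If $\gamma$ is tame, there is a polynomial order learner with weak feedback, and a polynomial PAC learner.*

*(b) If $\gamma$ is not tame and Assumption 1 holds, there is neither, even with strong feedback and $|\Sigma|=2$. If $\gamma=p/q$ in lowest terms, this holds already for $R=q$.*

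The obstacle in (b) is computational: with unlimited time, the halving algorithm needs only polynomially many queries. The proof rests on the following lemma.

**Lemma 3 (Prepayment).** *Suppose $\gamma$ is not tame, and fix $K\ge1$. There are a constant $\kappa\ge1$ and infinitely many $W$ for which there exist $T_0=O(W)$ and integer intervals $I_1<\dots<I_K$ in $[W,T_0)$ such that:*

1. *$\min I_{j+1}-\max I_j\ge W$ for all $j<K$;*
2. *for every $j$ and every real $\xi$ with $|\xi|\le\gamma^{T_0}$, there are integers $r_t$, $|r_t|\le W^\kappa$, with*
$$\Big|\sum_{t\in I_j}r_t\gamma^t-\xi\Big|\le\gamma^{T_0+W}.$$

*If $\gamma=p/q$ in lowest terms, one can take $|r_t|\le q$.*

*Proof of Theorem 3 (Sketch).* For tame $\gamma$, the rescaled difference of two partial returns takes only polynomially many values while the comparison is undecided. The preference relation is then computed by a small Moore machine on pairs, which $\mathrm L^*$ learns.

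For other $\gamma$, we build a target with two branches. Branch 1 reads a string $y$, pays its bits as widely spaced rewards, and feeds them to a branching program for $F$. The program's answer sets a last, very small payment. That answer is $F(x)$ whenever $y$ is a repetition of $x$. Other strings $y$ could expose the program, so their answers must stay hidden.

Branch 0 reads $x$ in $K$ groups of logarithmic length. After each group it prepays that group's share of the return of the repeated string, and forgets the group. Comparing the two branches then reveals the last payment only if $y$ repeats $x$. The number of inputs $x$ is about the $K$-th power of the machine's width, and we choose $K$ so that it exceeds the learner's running time. ∎

The same constructions show that the dependence on $R$ in our algorithms cannot be made polylogarithmic.

**Corollary 1.** *Let $\gamma=1$, and replace $R$ by $\log R$ in the definition of a polynomial learner. Then there is no polynomial exact learner and, under Assumption 1, no polynomial order learner.*

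## 7 Related Work

***Learning Automata from Preferences*** The query model and the two notions of equivalence come from REMAP [13]. The closest work is QUINTIC [14], which poses exact learning for sums and discounted sums, under weak and strong feedback, and proves that its search terminates with a minimal automaton. Shah et al. [20] combine membership and preference queries, and Rahmani and Fu [18] learn preference automata passively. Neither compares returns.

***Learning with Counters*** RULER builds on $\mathrm L^*$ [1] and the counterexample analysis of Rivest and Schapire [19]. The idea of trying pumped families $xy^kz$ and discarding those that exceed a size budget comes from the one-counter learner of Mathew, Penelle and Sreejith [15]. That learner requires minimal counterexamples, and it learns a language rather than a reward function.

***Comparators and Number Systems*** Tracking a rescaled difference of discounted sums is standard [4, 7, 8]. Finite comparators exist for a rational base exactly when it is an integer [4], and Pisot bases play the corresponding role for normalization [6]. Theorem 3(a) combines this technique with Garsia's argument on conjugates [12]. The boundary for learning differs from the boundary for regularity, since it also admits $1$ and the Salem numbers. Proposition 1 below is a pigeonhole argument of a kind familiar from the study of polynomials with bounded coefficients; see [10].

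***Hardness of Learning*** The target family in Theorem 2 adapts Angluin's [2]. Simulating a branching program on a repeated input is due to Pitt and Warmuth [17]. Angluin and Kharitonov [3] neutralize membership queries with signatures. In our construction, the arithmetic of the discounted sum neutralizes the queries.

## 8 Conclusion

Reward machines can be recovered efficiently from preferences over returns exactly when returns are undiscounted. Under a standard assumption, the preferences themselves can be learned efficiently exactly when $\gamma$ is tame.

These results concern a teacher who compares returns exactly. The hard instances use very small differences, so they do not rule out learning comparisons that have a margin. We have not optimized the exponents in Theorem 1. For tame $\gamma<1$, it remains open whether order learning is possible with reward machines as hypotheses. For Salem numbers, it is also open whether the horizon can be removed.

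## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
2. D. Angluin. Negative results for equivalence queries. *Mach. Learn.* 5, 1990.
3. D. Angluin, M. Kharitonov. When won't membership queries help? *JCSS* 50, 1995.
4. S. Bansal, S. Chaudhuri, M. Vardi. Comparator automata in quantitative verification. arXiv:1812.06569.
5. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.
6. D. Berend, C. Frougny. Computability by finite automata and Pisot bases. *Math. Syst. Theory* 27, 1994.
7. N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Vardi. Categorizer automata for discounted-sum payoffs. arXiv:2608.26763.
8. U. Boker, T. Henzinger. Exact and approximate determinization of discounted-sum automata. arXiv:1401.3957.
9. P. Christiano et al. Deep reinforcement learning from human preferences. NeurIPS 2017.
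10. D.-J. Feng. On the topology of polynomials with bounded integer coefficients. *JEMS* 18, 2016.
11. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
12. A. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. AMS* 102, 1962.
13. E. Hsiung, J. Biswas, S. Chaudhuri. Automata learning from preference and equivalence queries. arXiv:2308.09301.
14. E. Hsiung, S. Chaudhuri, J. Biswas. Learning quantitative automata modulo theories. arXiv:2411.10601.
15. P. Mathew, V. Penelle, A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525.
16. M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM* 51, 2004.
17. L. Pitt, M. Warmuth. Prediction-preserving reducibility. *JCSS* 41, 1990.
18. H. Rahmani, J. Fu. Automata learning of preferences over temporal logic formulas from pairwise comparisons. arXiv:2505.18030.
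19. R. Rivest, R. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.* 103, 1993.
20. A. Shah, M. Vazquez-Chanlatte, S. Junges, S. Seshia. Learning formal specifications from membership and preference queries. arXiv:2307.10434.
21. R. Toro Icarte, T. Klassen, R. Valenzano, S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. ICML 2018.

## A Technical Appendix

### A.1 Encoding Strings as Returns

Both lower bounds use the same encoding. Let $\gamma<1$, and fix an integer $G$ with $\gamma^G\le1/8$. Given $T_0\ge0$ and $\ell$, put
$$\tau_i=T_0+iG,\qquad T=\tau_{\ell+1},\qquad\theta=\gamma^T.$$
For $Y\in\{0,1\}^\ell$, define
$$\mathrm{val}(Y)=\sum_{i=1}^{\ell}Y_i\gamma^{\tau_i},\qquad Z(Y)=[\mathrm{val}(Y)+\theta,\ \mathrm{val}(Y)+3\theta].$$
Then $0\le\mathrm{val}(Y)\le\gamma^{T_0}$. If $Y$ and $Y'$ first differ at position $i$, their values differ by at least $(1-\frac17)\gamma^{\tau_i}\ge\frac{48}{7}\theta>6\theta$. This gives:

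**(Separation)** *The intervals $Z(Y)$ are pairwise disjoint. A number within $\theta/2$ of some $\mathrm{val}(Y')$ lies in none of them.*

Our hard machines are *layered*: the state records the time, and after time $T$ the machine stays in a sink that pays $0$. All unspecified rewards are $0$. A word is *complete* if its length exceeds $T$.

### A.2 Proof of Theorem 2

***Targets*** Take $T_0=0$ and $\ell=2\mu^2$. Parse $Y$ as $x_1x_1'\cdots x_\mu x_\mu'$, with blocks of length $\mu$. For $\mathbf i\in\{1,\dots,\mu\}^\mu$, let $\Pi_{\mathbf i}(Y)=1$ if $x_j$ and $x'_j$ agree at position $\mathbf i_j$ for every $j$, and $0$ otherwise.

The target $M_{\mathbf i}$ reads and pays $Y_i$ at time $\tau_i$, and pays $1+2\Pi_{\mathbf i}(Y)$ at time $T$. It stores one bit and a failure flag, so $n=4(T+2)=O(\mu^2)$ states suffice.

An incomplete word has a return of the form $\mathrm{val}(Y')$, independent of $\mathbf i$. A complete word has a return in $Z(Y)$ that depends only on $Y$ and $\mathbf i$. By Separation, all the targets induce the same preferences.

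***Counterexamples*** Let $\langle Y\rangle$ replace each bit $a$ of $Y$ by $0^{G-1}a$. Given a hypothesis with at most $2^{\mu/20}$ states, let $h(Y)$ be its return on the word $0\langle Y\rangle0^G$, which has length $T+1$.

Let $p_1$ be the hypothesis state after the initial $0$. Given $p_j$, classify the strings $x\in\{0,1\}^\mu$ by the pair of states reached from $p_j$ on $\langle x\rangle$ and on $\langle xx\rangle$. Some class has at least $2^{0.9\mu}$ strings. A Hamming ball of radius $\mu/4$ has at most $2^{0.82\mu}$ points, so this class contains strings $x_j,x_j'$ at distance more than $\mu/4$. Call its pair of states $(p'_j,p_{j+1})$. Both $\langle x_j\rangle$ and $\langle x'_j\rangle$ lead from $p_j$ to $p'_j$, and both lead from $p'_j$ to $p_{j+1}$.

Form the concatenations
$$D=\prod_j x_jx_j,\quad D'=\prod_jx'_jx'_j,\quad C=\prod_jx_jx'_j,\quad C'=\prod_jx'_jx_j .$$
Their runs visit the same states at all block boundaries. In each block position, the pair $C,C'$ uses the same two blocks as the pair $D,D'$. Therefore
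$$h(C)+h(C')=h(D)+h(D'), \tag{3}$$
and the same identity holds for $\mathrm{val}$. Define a reply that does not depend on $\mathbf i$:

- If $h\neq\mathrm{val}+3\theta$ at $D$ or $D'$, return that word with final reward $3$. This is correct for every target.
- Otherwise, by (3), $h\ne\mathrm{val}+\theta$ at $C$ or $C'$. Return that word with final reward $1$. This is correct unless $\Pi_{\mathbf i}(C)=\Pi_{\mathbf i}(C')=1$, which has probability at most $(3/4)^\mu$ for uniform $\mathbf i$.

***Conclusion*** Fix the learner's random bits, and run it for $2^{\mu/20}$ steps against these replies, treating its output as one more query. Every hypothesis it writes has at most $2^{\mu/20}$ states. The transcript is independent of $\mathbf i$. It is a correct transcript for $M_{\mathbf i}$, in which every hypothesis is refuted, except with probability $(2^{\mu/20}+1)(3/4)^\mu=o(1)$. By averaging, some target defeats the learner with probability $1-o(1)$. Since $\mu=\Omega(\sqrt n)$, the theorem follows. ∎

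### A.3 Proof of Theorem 3(a)

A word over $(\Sigma\cup\{\bot\})^2$ encodes a pair $(u,v)$: cut each track at its first $\bot$ or after $H$ letters. We describe a Moore machine that outputs the sign of $f(u)-f(v)$.

It stores the number $t\le H$ of letters processed. For each track, it stores the target state or a mark that the track has ended. It also stores
$$\zeta=\sum_{i<t}d_i\beta^{t-1-i},$$
where $d_i$ is the difference between the two rewards at time $i$, and an ended track pays $0$. The update is $\zeta\leftarrow\beta\zeta+d_t$, and the output is the sign of $\zeta$. For any continuation,
$$f(u)-f(v)=\gamma^{t-1}\Big(\zeta+\sum_{t\le i<H}d_i\gamma^{i-t+1}\Big).$$
Once $|\zeta|>2RH$, the sign is settled and the machine moves to a sink.

Since $\gamma$ is tame, the other conjugates of $\beta$ have modulus at most $1$. So every stored $\zeta\in\mathbb Z[\beta]$ has all its conjugates bounded by $2RH$. Let $g$ be the degree of $\beta$. As $\beta$ is an algebraic integer, $\zeta$ has integer coordinates in the basis $1,\beta,\dots,\beta^{g-1}$. Inverting a fixed Vandermonde matrix bounds these by $O(RH)$. The Moore machine therefore has $O(n^2H(RH)^g)$ states.

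The algorithm $\mathrm L^*$ [1], with three outputs in place of two, learns a Moore machine from output and equivalence queries. Its time is polynomial in the number of states, the alphabet size and the longest counterexample. Answer each output query by a preference query. Submit each hypothesis as a circuit on padded pairs, and pass back any counterexample as a word of length $H$. Stop when the teacher accepts. This takes polynomial time.

For PAC learning, replace the $i$-th equivalence query by $\lceil\epsilon^{-1}(\ln\alpha^{-1}+i\ln2)\rceil$ sampled pairs, labeled by preference queries [1]. A hypothesis with error above $\epsilon$ passes with probability at most $\alpha2^{-i}$. ∎

### A.4 Proof of Lemma 3

**Proposition 1.** *If $\gamma$ is not tame, there are constants $C,c>0$ such that, for every large $L$, some integer polynomial $P$ of degree less than $L$ and height at most $C$ satisfies $0<|P(\gamma)|\le\gamma^{(1+c)L}$.*

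*Proof.* It suffices to find $C_0$ and $\beta_1>\beta$ such that, for large $L$, integer polynomials of degree less than $L$ and height at most $C_0$ take at least $\beta_1^L$ distinct values at $\gamma$. These values lie in a fixed bounded interval, so two of them differ by $O(\beta_1^{-L})$. We then take their difference, and any $c>0$ with $\beta^{1+c}<\beta_1$.

If $\gamma$ is transcendental, distinct polynomials have distinct values, and $C_0=\lceil\beta\rceil$ works.

Otherwise, let $\varphi\in\mathbb Z[X]$ be the primitive minimal polynomial of $\gamma$, of degree $g$. Mahler measure is unchanged by reversing a polynomial, so $\varphi$ has measure
$$\mathcal M=|a|\prod_i\max(1,|\beta^{(i)}|),$$
where the $\beta^{(i)}$ are the conjugates of $\beta$ and $a$ is the leading coefficient of its primitive minimal polynomial. Since $\gamma$ is not tame, either $|a|\ge2$ or a second conjugate has modulus above $1$. Hence $\mathcal M>\beta$.

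Let $B$ be the $(L-g)\times L$ matrix whose rows are the coefficient vectors of $\varphi,X\varphi,\dots,X^{L-g-1}\varphi$. The distance from a row to the span of the earlier rows is $\|\varphi\psi\|_2$ for some monic real polynomial $\psi$. By Landau's inequality, this is at least the Mahler measure of $\varphi\psi$, which is at least $\mathcal M$. Thus $\det(BB^{\mathsf T})\ge\mathcal M^{2(L-g)}$. By the Cauchy–Binet formula, some maximal minor of $B$ has absolute value
$$\Delta\ge\mathcal M^{L-g}L^{-g/2}.$$

Append to $B$ the $g$ unit vectors of the columns omitted by this minor. The rows now form a basis of a sublattice of $\mathbb Z^L$ of index $\Delta$. Their half-open parallelepiped contains $\Delta$ integer points, pairwise incongruent modulo that sublattice. Each has height at most $C_0=\|\varphi\|_1+1$.

By Gauss's lemma, an integer polynomial of degree less than $L$ that vanishes at $\gamma$ is an integer combination of the rows of $B$. So these $\Delta$ points have distinct values at $\gamma$, and any $\beta_1\in(\beta,\mathcal M)$ works. ∎

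***The Intervals*** For irrational $\gamma$, take $c$ from Proposition 1. For $\gamma=p/q$ we have $p\ge2$, and we define $c>0$ by $q=\beta^{1+c}$. Fix an integer $J$ with $(1+c)(1-3/J)\ge1$ and $J>3$. Put $\nu_j=J^{K+1-j}$ for $1\le j\le K+1$, and
$$T_0=(\nu_1+1)W,\qquad a_j=T_0-\nu_jW,\qquad L_j=(\nu_j-3\nu_{j+1}+1)W,\qquad I_j=[a_j,\,a_j+L_j].$$
Then $a_1=W$ and $\max I_K=T_0-2W$. Also $a_{j+1}-\max I_j=(2\nu_{j+1}-1)W\ge W$. This proves property 1.

***Irrational Discount Factors*** Take $P$ from Proposition 1, and define $W$ by $\gamma^{W+1}<|P(\gamma)|\le\gamma^W$. Then $W\ge(1+c)L-1\ge(1+c)(L-1)$. So infinitely many $W$ arise, and $\deg P\le(1-3/J)W$.

The number $\pi_j=\gamma^{a_j}P(\gamma)^{\nu_j}$ satisfies $\gamma^{T_0+\nu_j}<|\pi_j|\le\gamma^{T_0}$. Hence $\eta=\xi/\pi_j$ has $|\eta|\le\beta^{\nu_1}$. Take $\lfloor\eta\rfloor$ followed by $W$ greedy digits in base $\beta$. This gives an integer polynomial $A$ of degree at most $W$ and height at most $\beta^{\nu_1}+1$, with $|A(\gamma)-\eta|\le\gamma^W$.

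Let the $r_t$ be the coefficients of $X^{a_j}AP^{\nu_j}$. They are supported in $I_j$, because
$$\deg(AP^{\nu_j})\le W+\nu_j(1-3/J)W=L_j.$$
The error is $|\pi_j|\,|A(\gamma)-\eta|\le\gamma^{T_0+W}$. The height is at most $(\beta^{\nu_1}+1)(C(W+1))^{\nu_1}$, which is at most $W^\kappa$ for $\kappa=\nu_1+1$ and large $W$.

***Rational Discount Factors*** Any $W\ge q$ works, with $\kappa=1$. Write $L=L_j$ and $\eta=\xi/\gamma^{a_j}$, so that $|\eta|\le1$. Choose $\eta'\in q^{-L}\mathbb Z$ with $|\eta'|\le1$ and $|\eta'-\eta|\le q^{-L}$. Since $p^L$ and $q^L$ are coprime, there are integers $b_0,b_1$ such that $A_0=b_0+b_1X^L$ has $A_0(\gamma)=\eta'$.

Write $A_0-\eta'=(qX-p)U$, where $U$ is a real polynomial of degree less than $L$. Round the coefficients of $U$ to the nearest integers to get $U'$. Then
$$A=A_0-(qX-p)U'=\eta'+(qX-p)(U-U')$$
is an integer polynomial of degree at most $L$ and height at most $q$, with $A(\gamma)=\eta'$. Let the $r_t$ be the coefficients of $X^{a_j}A$. Since $(1+c)L\ge(\nu_j+1)W$, the error is at most
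$$\gamma^{a_j}q^{-L}=\gamma^{a_j+(1+c)L}\le\gamma^{T_0+W}. \qquad ∎$$

### A.5 Proof of Theorem 3(b)

Suppose a learner runs in time $(nRH)^a$ over the binary alphabet, for an integer $a\ge1$ and all large instances. In the PAC case, fix $\epsilon=\alpha=1/4$.

***Parameters*** Put $K=6a+2$, and take a large $W$ from Lemma 3. Let $R=\lfloor W^\kappa\rfloor$, or $R=q\ge3$ in the rational case. Set
$$b=\lceil\kappa\log_2W\rceil,\quad k=Kb,\quad\sigma=\lfloor\sqrt W\rfloor,\quad\ell'=k+\lceil\log_2(T_0+2)\rceil,\quad\ell=k\sigma+\ell'.$$
Use the encoding of A.1 with these $T_0$ and $\ell$, and let $H=T+1$. Choose $\lambda=W^{\Omega(1)}$, with $\lambda\le\sigma$, so that the programs in Assumption 1 have at most $\sigma$ nodes.

We have $k=O(\log W)$, $\ell=o(W)$ and $T=O(W)$. So for large $W$,
$$b<W,\qquad k\le\lambda,\qquad3\le R\le2^b,\qquad T+2\le2^{2b-1},\qquad K\gamma^{T_0+W}\le\theta/2. \tag{4}$$

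***The Program on a Repeated Input*** For $x\in\{0,1\}^k$, write $F(x)$ for $F(x0^{\lambda-k})$, and restrict the program accordingly. Process a string $y\in\{0,1\}^{k\sigma}$ as $\sigma$ blocks of length $k$, storing one node of the program. On the $i$-th bit of a block, follow that bit's edge if the current node queries variable $i$, and otherwise stay.

Let $\Pi(y)=1$ if this ends at an accepting sink, and $0$ otherwise. Each block advances the computation unless it has finished. Hence $\Pi(x^\sigma)=F(x)$.

***The Target*** The machine uses a *tag* $z\in\{0,1\}^{\ell'}$, chosen below. The letter at time $0$ selects a branch, so we speak of 0-words and 1-words.

- *Branch 0.* At the $b$ times just before $I_j$, it reads a group $x^{(j)}\in\{0,1\}^b$. These times are positive and follow $I_{j-1}$, since $b<W$. Write $x=x^{(1)}\cdots x^{(K)}$. Let $\xi_j$ be the contribution of the bits of $x^{(j)}$ to $\mathrm{val}(x^\sigma0^{\ell'})$; it depends only on $x^{(j)}$. During $I_j$ the machine pays the rewards that Lemma 3 gives for $\xi_j$, and then forgets $x^{(j)}$. It pays $z_i$ at time $\tau_{k\sigma+i}$, and pays $2$ at time $T$.
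- *Branch 1.* At time $\tau_i$, for $i\le k\sigma$, it reads a bit $y_i$, pays $y_i$ and updates the stored node. It pays $z_i$ at time $\tau_{k\sigma+i}$, and pays $1+2\Pi(y)$ at time $T$.

By (4), we may take $n=(T+2)(2^b+\sigma)\le2^{3b}$. The learner therefore takes at most $\Theta=2^{6ab}$ steps, whereas $2^k=2^{2b}\Theta$. Also by (4), the $K$ prepayments sum to within $\theta/2$ of $\mathrm{val}(x^\sigma0^{\ell'})$.

***Choosing the Tag*** The tag protects against words that stop in the middle of a prepayment. The 0-words of length at most $T_0$ have at most $2^k(T_0+1)$ distinct returns, and these depend on neither $z$ nor the key. Each lies in at most one interval $Z(Y)$. Since $2^{\ell'}>2^k(T_0+1)$, we can fix $z$ so that none lies in any interval $Z(yz)$.

Let $f^\circ$ be the return function obtained by making branch 1 always pay $1$ at time $T$. It does not depend on the key.

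**Proposition 2.** *The functions $f$ and $f^\circ$ compare any two words in the same way, unless one is a complete 0-word carrying some $x$ and the other is a complete 1-word carrying $x^\sigma$. In that case the 1-word is strictly preferred if $F(x)=1$, and the 0-word is strictly preferred if $F(x)=0$.*

*Proof.* The two functions differ only on complete 1-words. On such a word, both depend only on its string $y$, and both lie in $Z(yz)$. Two complete 1-words are thus either tied under both functions or lie in disjoint intervals.

It remains to compare a complete 1-word carrying $y$ with a word $w$ of another kind. The two comparisons agree unless $f(w)\in Z(yz)$. There are four cases.

1. If $w$ is empty or an incomplete 1-word, then $f(w)=\mathrm{val}(Y)$ for some $Y$. By Separation, $f(w)\notin Z(yz)$.
2. If $w$ is a 0-word of length at most $T_0$, then $f(w)\notin Z(yz)$ by the choice of $z$.
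3. If $w$ is a longer but incomplete 0-word, then $f(w)$ is within $\theta/2$ of $\mathrm{val}(x^\sigma z')$, where $z'$ is a prefix of $z$ padded with zeros. By Separation, $f(w)\notin Z(yz)$.
4. If $w$ is a complete 0-word, then $f(w)$ is within $\theta/2$ of $\mathrm{val}(x^\sigma z)+2\theta$, so it is an interior point of $Z(x^\sigma z)$. It lies in $Z(yz)$ only if $y=x^\sigma$. The 1-word's return is then the upper endpoint if $F(x)=1$, and the lower endpoint otherwise. ∎

***Comparing Values of $f^\circ$*** Each such comparison asks for the sign of $A(\gamma)$, where $A$ is an integer polynomial of degree at most $T$ and height at most $2R$. Short advice suffices for this even if $\gamma$ is not computable, by a standard argument (compare [11]).

For each such $A$, impose on $\omega\in\mathbb R^{T+1}$ the constraint $\langle A,\omega\rangle\ge1$, $=0$ or $\le-1$, according to the sign of $A(\gamma)$. A large multiple of $(1,\gamma,\dots,\gamma^T)$ satisfies this finite system. Its constraint matrix has full column rank, so the feasible region has a vertex. By Cramer's rule, that vertex $\omega$ is rational with bit length polynomial in $T$ and $\log R$. It gives all the required signs.

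***The Distinguisher*** The distinguisher has an oracle that is either $F$ or a random function. Its advice consists of $z$, $\omega$ and the $K2^b$ prepayment sequences. It simulates the learner for at most $\Theta$ steps, answering each preference query by Proposition 2 with at most one oracle call. Its size is polynomial in $W$, and hence in $\lambda$.

Let $u_x$ be the 0-word carrying $x$ and $v_x$ the 1-word carrying $x^\sigma$, both of length $H$ and with $0$ in all unused positions. One oracle call at $x$ gives their comparison and both reward sequences.

*Equivalence queries.* Test each hypothesis, including the final output, on $(u_x,v_x)$ for $\lambda$ strings $x$ not previously sent to the oracle. These exist because $\Theta+\lambda(\Theta+1)<2^k$. If the hypothesis errs, return that pair with strong feedback. If it passes, accept. If no hypothesis passes, reject.

With oracle $F$, all replies are correct for the target, so the distinguisher accepts with probability at least $2/3$. With a random oracle, each hypothesis passes with probability at most $2^{-\lambda}$. It then accepts with probability at most $(\Theta+1)2^{-\lambda}=o(1)$.

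*PAC learning.* Supply examples $(u_x,v_x)$ for uniform $x$. Accept if the final hypothesis is correct on one more independent example. With oracle $F$, this has probability at least $9/16$. With a random oracle, it has probability at most $1/2+\Theta/2^k=1/2+o(1)$.

In both cases the advantage is bounded below by a positive constant for infinitely many $\lambda$. This contradicts Assumption 1. ∎

### A.6 Proof of Corollary 1

Take the layered machines of A.2 and A.5 for $\gamma=2/3$, and multiply the reward at time $t$ by $2^t3^{T-t}$. The undiscounted returns of the new machines are $3^T$ times the old discounted returns. Preferences are unchanged, and $\log R=O(T)=O(n)$.

An order learner polynomial in $n$, $H$ and $\log R$ would therefore learn the machines of A.5 in polynomial time, which A.5 excludes. For exact learning, A.2 applies with $\mathrm{val}$ and $\theta$ multiplied by $3^T$, because identity (3) also holds for undiscounted hypotheses. ∎
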